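# The Retention Ratchet: The Price of Model Developmental Safety over Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed models are improved in rounds, and a new release should not undo what its predecessor did well. Li et al. call this requirement model developmental safety and enforce it by forbidding the cross-entropy of any protected task to increase. Over many rounds these constraints act as a ratchet: whatever one release gains by accident, all later releases must keep. We ask what this costs when a single model of modest norm solves every task, and we answer the question for linear heads. For random Gaussian tasks in dimension $d$, the best achievable norm after $T$ rounds is $(T/d)^{\Theta(\sqrt d)}$, whereas norm $O(T)$ suffices without the ratchet. A simple projection algorithm attains this rate. With one example per task, the blow-up begins sharply at $T=d$. For arbitrary tasks solvable with norm $R$, the optimal norm is $(1+R^2/k)^{\Theta(k)}$, where $k=\min\{T,d\}$. Finally, when the tasks are the classes of a CLIP-type classifier, a shared head can be forced to grow exponentially, while rank-one task-dependent heads remove the price entirely.

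## 1 Introduction

A learning system is rarely trained only once. New corner cases are found, the model is updated, and the update becomes the starting point of the next round. To keep this process from eroding validated capabilities, Li et al. [1] introduced **model developmental safety (MDS)**: on every protected task, the loss of the new model must be at most that of the old one. They impose MDS through cross-entropy constraints, analyze one round of constrained optimization, and demonstrate two consecutive rounds experimentally.

However, the old model in these constraints is itself the output of the previous round. Repairing one task usually lowers the loss on some others as a side effect. The lowered losses become the next round's constraints, although nobody asked for them. This raises a question that does not appear in a single round:

> *If one model of norm $R$ solves all $T$ tasks, how large must a model be when it is reached through $T$ safe rounds?*

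The norm of a linear head is its logit scale, the role played by the inverse temperature in CLIP. The question is therefore how quickly MDS uses up a bounded logit scale. We allow unlimited memory and computation, and we evaluate all constraints exactly, so any price is due to the requirement itself. Our contributions are as follows.

- **Random tasks.** For Gaussian tasks labeled by one halfspace, the optimal norm grows polynomially in $T$ with exponent $\Theta(\sqrt d)$, for every fixed task size (Theorem 1). For one-example tasks it jumps from $O(1)$ to $e^{\Theta(\sqrt d)}$ as $T/d$ crosses $1$ (Theorem 2).
- **Arbitrary tasks.** We determine the logarithm of the optimal norm up to absolute constants, jointly in $T$, $d$ and $R$ (Theorem 3).
- **Task-dependent heads.** With $K$ classes, a shared head may need norm $e^{\Omega(K)}$ where $\tilde O(K^2)$ suffices offline (Theorem 4). The heads proposed in [1], already at rank one, reduce the norm of the shared part to the offline optimum (Theorem 5).

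## 2 Related Work

**Continual learning.** Constraints relative to the previous model go back to GEM [2]. Our Algorithm 1 combines the cone projection of GEM with the step size of passive-aggressive learning [3]. The closest theory is that of Evron et al. [4] for jointly separable tasks, continued in [5, 6]. Their sequential projections have norm at most $2R$, but they may forget. Ideal continual learners [7, 8] never forget, in the sense of staying in a set that is fixed when each task arrives. Orthogonal methods [9] freeze old outputs, which is impossible beyond $d$ generic constraints. MDS lets old outputs improve and so remains feasible indefinitely. To our knowledge, the cost of locking in these improvements has not been quantified before.

**Certified updates.** Recent work certifies that an update, or a sequence of updates, does not regress [10, 11]. We instead ask which sequences of non-regressing models an online learner can produce at all.

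**Convex body chasing.** Lemma 1 turns our problem into chasing nested convex sets, with movement measured in an asymmetric, Funk-type distance that changes with the set. Theorem 3 borrows coordinate-by-coordinate adversaries and weighted centroids from that literature [12, 13], and a Gaussian comparison argument from online Bayesian prediction [14].

**Random halfspaces and bias correction.** It is classical that $N$ examples determine a halfspace to an angle of order $d/N$ [15, 16]. We need an analogue for task-level loss constraints, which we prove as Lemma 2. Output corrections are common in class-incremental learning [17], where they counter class imbalance. In Theorem 5 they serve to discard surplus performance.

## 3 Notations and Preliminaries

**Notations.** Norms are Euclidean or Frobenius, and $c,C$ are positive absolute constants whose values may change. Logits are linear in $w\in\mathbb R^d$, that is, $s_j(x;w)=\langle\phi(x,j),w\rangle$. An example $(x,y)$ has a *margin vector* $a=\phi(x,y)-\phi(x,j)$ for each label $j\ne y$, and $\langle a,w\rangle$ is the corresponding *margin*. In binary classification $a=yx$ with $y=\pm1$.

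Task $t$ is a finite nonempty dataset with margin vectors $\mathcal A_t$. Its loss $L_t(w)$ is the cross-entropy summed over its examples; averaging would give the same retention constraints. With $\psi_t(w)=\sum_{a\in\mathcal A_t}e^{-\langle a,w\rangle}$ we have
$$\log(1+\psi_t(w))\le L_t(w)\le\psi_t(w).\tag{1}$$
A model *passes* task $t$ if $L_t(w)\le\lambda:=\log(1+e^{-1})$. For one binary example this means a margin of at least $1$. By (1), passing implies $\psi_t\le e^{-1}$, so all margins are at least $1$. Conversely, $\psi_t\le1/4$ implies passing.

**The CLIP head.** With frozen image features $x$ and unit text features $\mathbf t_j$, a shared head gives $s_j(x)=x^\top W\mathbf t_j$. We omit normalization after the head and absorb the temperature into $W$. The task-dependent heads of [1] replace $W$ by $W+U_jV_j^\top$ for class $j$. The label set is fixed throughout.

## 4 Developmental Safety over Many Rounds

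In round $t$, a learner receives task $t$ and releases a model $w_t$. It may use all earlier data.

**Definition 1 (Safe learner).** A learner is *safe* if in every round $t$
$$L_t(w_t)\le\lambda\qquad\text{and}\qquad L_s(w_t)\le L_s(w_{t-1})\quad\text{for all }s<t.\tag{2}$$

The second condition is the retention constraint of [1]. Our benchmark is
$$R_T=\min\{\|w\|: w\text{ passes tasks }1,\dots,T\}.$$
A learner that knew the future could release the minimizer in every round, and it would be safe. A learner that only had to keep passing old tasks could also stay within norm $R_T$, by refitting. The price comes from imposing (2) without knowing the future. The next lemma shows that it is finite.

**Lemma 1 (Retention by rescaling).** *Suppose $\bar w_t$ passes tasks $1,\dots,t$ for every $t$. Put $\gamma_1=1$ and*
$$\gamma_t=\gamma_{t-1}\max\Big\{1,\ \max_{s<t,\ a\in\mathcal A_s}\frac{\langle a,\bar w_{t-1}\rangle}{\langle a,\bar w_t\rangle}\Big\}.$$
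*Then the models $w_t=\gamma_t\bar w_t$ satisfy (2).*

*Proof.* No margin of an old task decreases. Scaling a passing model by $\gamma_t\ge1$ only increases its margins. ∎

## 5 The Price of Retention

### 5.1 An Efficient Safe Learner

Suppose each task has $n$ binary examples. The following learner makes the shortest move that fixes a new example and lowers no earlier margin. Each step is a convex quadratic program.

> **Algorithm 1 (Cone projection)**
>
> 1. **Initialization:** $w=0$, $\mathcal C=\mathbb R^d$, $\Lambda=\log(4n)$.
> 2. In round $t$, for each $a\in\mathcal A_t$ in turn:
>    - let $p$ be the Euclidean projection of $a$ onto $\mathcal C$;
>    - set $w\leftarrow w+[\Lambda-\langle a,w\rangle]_+\,p/\|p\|^2$;
>    - set $\mathcal C\leftarrow\mathcal C\cap\{v:\langle a,v\rangle\ge0\}$.
> 3. At the end of round $t$, release $w_t=w$.

Since $\mathcal C$ is a closed convex cone,
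$$\langle a,p\rangle=\|p\|^2,\qquad\|p\|=\max\{\langle a,v\rangle:v\in\mathcal C,\ \|v\|\le1\}.\tag{3}$$
Thus $p\neq0$ on separable data. Each margin reaches $\Lambda$ and never decreases afterwards, so the learner is safe by (1).

### 5.2 Analysis for Random Tasks

**Assumption 1.** We have $d\ge2$, and a teacher $u$, unknown to the learner, is uniform on the unit sphere. Each task consists of $n$ fresh independent examples $x\sim N(0,I_d)$ with labels $y=\operatorname{sign}\langle u,x\rangle$.

These tasks are identically distributed and do not conflict. With probability at least $1-\delta$, all margins of $u$ exceed $\delta/(nT)$, and then $R_T\le nT\log(4n)/\delta$. Our main result shows that safe development is far more expensive.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $T\ge Cd$, then every safe learner, randomized or not, satisfies*
$$\|w_T\|\ge(T/d)^{c\sqrt d}$$
*with probability at least $1-Ce^{-cd}$.*

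*(b) For every $T$, Algorithm 1 satisfies*
$$\mathbb E\log\Big(1+\max_{t\le T}\|w_t\|\Big)\le C\sqrt d\,\log(2+nT/d).$$

**Remark:** For $T\ge Cnd$ the bounds match up to the constant in the exponent. The lower bound does not depend on $n$, so more data per task does not help. The exponent arises as follows. After $t$ tasks, every safe update points within an angle of order $\rho=d/(nt)$ of the teacher. Turning the model by an angle $\alpha$ therefore lengthens it by a fraction of order $\alpha/\rho$. While $t$ doubles, about $d$ examples each demand a turn of $\rho/\sqrt d$. The turns may cancel, but the lengthenings cannot. The proof is given in Appendices A.2 and A.3.

For one-example tasks we can locate the onset of the blow-up.

**Theorem 2.** *Suppose Assumption 1 holds with $n=1$, and fix $\eta\in(0,1)$. There are $c_\eta,C_\eta>0$ such that each of the following holds with probability at least $1-C_\eta e^{-c_\eta d}$.*

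*(a) If $T\le(1-\eta)d$, a safe learner achieves $\max_t\|w_t\|\le4/\eta$.*

*(b) If $T\ge(1+\eta)d$, every safe learner has $\max_t\|w_t\|\ge e^{c_\eta\sqrt d}$. The same is true of every learner that keeps passing all tasks seen so far and lowers no old margin by more than $c_\eta/\sqrt d$ per round.*

**Remark:** Part (b) involves only margins and is invariant under scaling. It therefore also applies at a fixed temperature $\tau$, where losses need not be small. If $\|w_t\|\le1/\tau$ and old margins may not decrease, the margin that can be guaranteed to each of $(1+\eta)d$ tasks is at most $e^{-c_\eta\sqrt d}/\tau$. The proof is given in Appendix A.4.

### 5.3 Analysis for Arbitrary Tasks

We now allow tasks of any size, with any number of labels, subject to $\|a\|\le1$ for all margin vectors. Let $P(T,d,R)$ be the infimum of the bounds on $\max_t\|w_t\|$ that a safe learner, knowing $T$, $d$ and $R$, can guarantee on all sequences with $R_T\le R$.

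**Theorem 3.** *Let $T\ge3$, $d\ge2$, $R\ge12$ and $k=\min\{T,d\}$. Then*
$$c\,k\log(1+R^2/k)\le\log P(T,d,R)\le C\,k\log(1+R^2/k).$$
*The lower bound also holds for $\mathbb E\log\max_t\|w_t\|$ when the learner is randomized and the tasks are fixed in advance.*

**Remark:** With unlimited rounds, the optimal norm is $R^{\Theta(d)}$ for $R\ge d$, and $e^{\Theta(R^2)}$ for $d\ge R^2$. Adding dimensions therefore does not help in the worst case. Both rates should be compared with the bound $2R$ of [4], which permits forgetting. The proof is given in Appendix A.5.

### 5.4 Removing the Price via Task-Dependent Heads

In [1], each task is one class of a single softmax classifier. One might hope that competition between classes prevents accidental improvements. With a shared head it does not.

**Theorem 4.** *Let $K\ge16$ be a multiple of $8$. There are $K$ unit text features with the following property. For every deterministic safe learner with a shared head, there is a sequence of $T\le K$ tasks, each a different class, such that*
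$$R_T\le CK^2\log^2K\qquad\text{but}\qquad\|W_T\|\ge1.9^{K/8-1}.$$
*All image features have norm at most $2$ and last coordinate $1$.*

When the last coordinate of $x$ is $1$, the rank-one head with $U_j=b_j(0,\dots,0,1)^\top$ and $V_j=\mathbf t_j$ adds $b_j$ to logit $j$. This one scalar per class is enough.

**Theorem 5.** *Suppose there are $K\ge2$ labels and task $k$ consists of examples of class $k$. Let $s$ be any logit function that passes tasks $1,\dots,t$. Then a convex program yields $\theta\in(0,1]$ and $b\in\mathbb R^K$ such that the logits $\theta s(x)+b$ have $L_k=\lambda$ for every $k\le t$.*

*Consequently, for image features as in Theorem 4, there is a safe learner with rank-one task-dependent heads such that $\|W_t\|\le R_t$ and $\|U_jV_j^\top\|\le4R_t$ for all $t$ and $j$.*

**Remark:** Li et al. motivate their heads by a regularity constant that affects the speed of optimization. Theorems 4 and 5 give a second reason, which holds for every optimizer: the heads let a developer discard surplus performance before a release locks it in. The first part of Theorem 5 applies to any architecture and needs no task identity at test time. It does not cover Theorem 1, where many tasks share the same two labels. The proofs are given in Appendices A.6 and A.7.

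## 6 Conclusion

We studied retention constraints that are reset after every release. For linear heads, we determined the resulting growth of the logit scale up to constants in the exponent, for both random and arbitrary tasks. When tasks are classes, one scalar per class prevents this growth.

Our lower bounds concern frozen features and losses that keep rewarding larger margins. They do not apply to the zero-one loss on the protected datasets. They also rely on exactness: if the cross-entropy may rise by $\varepsilon\le1/e$ per round, refitting and scaling by $\log(1/\varepsilon)$ keeps every loss below $\varepsilon$. Where per-class heads are unavailable, our results favor protecting each task at its validated level instead of its most recent one. The sharp constant in the exponent of Theorem 1 remains open.

## References

[1] G. Li, W. Yu, Y. Yao, W. Tong, Y. Liang, Q. Lin, T. Yang. A retention-centric framework for continual learning with guaranteed model developmental safety. arXiv:2410.03955, 2024.

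[2] D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. JMLR, 2006.

[4] I. Evron et al. Continual learning in linear classification on separable data. ICML, 2023.

[5] I. Evron et al. From continual learning to SGD and back: better rates for continual linear models. arXiv:2504.04579, 2025.

[6] M. Schliserman, G. Buzaglo, I. Evron, D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

[7] J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.

[8] L. Peng, P. Giampouras, R. Vidal. The ideal continual learner: an agent that never forgets. ICML, 2023.

[9] M. Farajtabar, N. Azizan, A. Mott, A. Li. Orthogonal gradient descent for continual learning. AISTATS, 2020.

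[10] L. Elmecker-Plakolm et al. Provably safe model updates. arXiv:2512.01899, 2025.

[11] V. B. Balachandran. Pay only for disagreement: certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

[12] J. Friedman, N. Linial. On convex body chasing. Discrete Comput. Geom., 1993.

[13] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

[14] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.

[15] P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. IEEE Trans. Neural Networks, 1995.

[16] M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

[17] Y. Wu et al. Large scale incremental learning. CVPR, 2019.

[18] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

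[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[20] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[21] S. Artstein-Avidan, A. Giannopoulos, V. Milman. Asymptotic Geometric Analysis, Part I. AMS, 2015.

[22] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[23] M. Fradelizi. Sections of convex bodies through their centroid. Arch. Math., 1997.

## A Proofs

### A.1 Standard Facts

**(F1)** [18] For a standard Gaussian $m\times k$ matrix with $m\ge k$, each of the events $\sigma_{\max}>\sqrt m+\sqrt k+r$ and $\sigma_{\min}<\sqrt m-\sqrt k-r$ has probability at most $e^{-r^2/2}$. An $\ell$-Lipschitz function of a standard Gaussian vector falls $r$ below its mean with probability at most $e^{-r^2/(2\ell^2)}$.

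**(F2)** There is an absolute integer $A$ with the following property. Let $g_1,\dots,g_J$ be independent standard Gaussians in a space of dimension at most $d$, with $J\ge Ad$. With probability at least $1-e^{-cJ}$, every $v$ in that space satisfies $\langle g_j,v\rangle\le-\|v\|$ for at least $J/10$ indices. This is the VC inequality for halfspaces [19], since $\mathbb P(N(0,1)\le-1)>0.158$.

**(F3)** [20] Put $\rho_N=\min\{1,d/N\}$ and $\rho_0=1$. Any $N\ge1$ hyperplanes through the origin cut $\mathbb R^d$ into at most $2\sum_{i<d}\binom{N-1}{i}\le M_N:=(4e/\rho_N)^{d-1}$ cells.

**(F4)** (Urysohn [21]) If $V\subset\mathbb R^k$ is compact and convex, $g$ is standard Gaussian, and $\mathbb B^k$ is the unit ball, then $\mathbb E\max_{v\in V}\langle g,v\rangle\ge(\operatorname{vol}V/\operatorname{vol}\mathbb B^k)^{1/k}\,\mathbb E\|g\|$.

**(F5)** Under a log-concave density, every closed halfspace containing the mean has mass at least $1/e$, and marginals are log-concave [22]. A log-concave density $f$ on $\mathbb R$ with mean $\alpha$ satisfies $\sup f\le ef(\alpha)$ [23].

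Under Assumption 1, we write $v^\circ=\langle u,v\rangle$ and $v^\perp=v-v^\circ u$. Given $u$, the margin vectors are independent and have the form $a=zu+g$. Here $z\sim|N(0,1)|$, and $g$ is an independent standard Gaussian in $u^\perp$. The density of $z$ is at most $1$, and $\mathbb P(z\le r)\ge r/2$ for $r\le1$.

### A.2 Proof of Theorem 1(a)

We first show that safe updates lie in a narrow cone, even though (2) constrains only one sum per task. Put $B=8A$ and $t_0=2000Bd$.

**Lemma 2.** *Let $t\ge t_0$ and $\rho=d/(nt)$. With probability at least $1-Ce^{-cd}$, the following holds for all $w$ and $v$. If $w$ passes tasks $1,\dots,t$ and $L_s(w+v)\le L_s(w)$ for all $s\le t$, then*
$$w^\circ\ge1/(B\rho)\qquad\text{and}\qquad\|v^\perp\|\le4B\rho\,v^\circ.$$

*Proof.* Put $\kappa=nB\rho\le1/2000$. Order the examples of task $s$ so that $z_{s1}\le\dots\le z_{sn}$. Call the task *good* if $z_{s1}\le B\rho$ and $z_{si}\ge i/(20n)$ for all $i\ge2$.

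A given example has $z\le B\rho$ with probability at least $B\rho/2$. The probability that, for some $k$, the $k$-th smallest of the other values is below $k/(10n)$ is at most
$$\sum_{k\ge1}\binom nk\Big(\frac k{10n}\Big)^k\le\sum_{k\ge1}(e/10)^k<\frac12.$$
The $n$ choices of the given example yield disjoint events, so a task is good with probability at least $nB\rho/4=2Ad/t$. By Chernoff's bound, there are at least $J=Ad$ good tasks with probability $1-e^{-cd}$. Keep the first $J$.

This selection uses only the $z$'s, so the vectors $g_{si}$ remain independent standard Gaussians. Let $G_i$ be the matrix with the $J$ rows $g_{si}$. With probability $1-Ce^{-cd}$, the rows of $G_1$ satisfy (F2), and $\sigma_{\max}(G_i)\le3i^{1/4}\sqrt J$ for all $i$ by (F1). Assume these events. For any $h\perp u$, the number of kept tasks with $|\langle g_{si},h\rangle|>25i\|h\|$ for some $i$ is then at most
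$$\sum_{i\ge1}\frac{9\sqrt i\,J}{625\,i^2}<\frac J{25}.\tag{4}$$

By (F2), some kept task has $1\le\langle a_{s1},w\rangle\le z_{s1}w^\circ-\|w^\perp\|$. Hence
$$1+\|w^\perp\|\le B\rho\,w^\circ,\tag{5}$$
which gives the first claim.

Since $2J/25<J/10$, (F2) and (4) provide a kept task, whose index we drop, with
$$\langle g_1,v^\perp\rangle\le-\|v^\perp\|,\qquad|\langle g_i,h\rangle|\le25i\|h\|\quad\text{for all }i\text{ and }h\in\{v^\perp,w^\perp\}.$$
Let $m_i=\langle a_i,w\rangle$ and $y_i=z_iw^\circ$. For $i\ge2$ we have $iB\rho\le20\kappa z_i$, so (5) gives $y_i\ge100i$ and
$$m_i-m_1\ge y_i-(25i+26)B\rho w^\circ\ge(1-760\kappa)y_i\ge y_i/2.$$
The negative gradient of this task's loss at $w$ is a positive multiple of $\sum_iq_ia_i$, where $q_i=(1+e^{m_1})/(1+e^{m_i})$. We have $q_1=1$, and $q_i\le2e^{-y_i/2}$ for $i\ge2$ because $m_1>0$. It follows that $\sum_{i\ge2}q_iy_i\le1$, and hence
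$$\sum_{i\ge2}25iq_i\le\frac12,\qquad0<\sum_iq_iz_i\le B\rho+\frac1{w^\circ}\le2B\rho.$$
The loss is convex and does not increase from $w$ to $w+v$. Therefore
$$0\le\sum_iq_i\langle a_i,v\rangle\le v^\circ\sum_iq_iz_i-\tfrac12\|v^\perp\|,$$
which gives the second claim. ∎

Next we show that every learner is often wrong by a definite amount.

**Lemma 3.** *Consider $m$ consecutive rounds, each preceded by at most $N$ examples and by a nonzero model. Put $r=\rho_N/100$ and suppose $nr\le1$. Call round $t$ hard if its task has a margin vector $a=zu+g$ with*
$$z\le r/2,\qquad\|g\|\le4\sqrt d,\qquad\langle a,w_{t-1}\rangle\le-\tfrac r2\|w_{t-1}\|.$$
*For any learner, at least $mnr/800$ of these rounds are hard with probability at least $1-2e^{-d}-e^{-mnr/800}$.*

*Proof.* Let $I_t$ indicate that $\|w_{t-1}^\perp\|\ge r\|w_{t-1}\|$. Given the unlabeled inputs and the learner's coins, $w_{t-1}$ takes at most $M_N$ values as $u$ ranges over the cells in (F3). For a fixed vector, the squared sine of its angle to $u$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which dominates $\mathrm{Beta}(\frac{d-1}2,1)$. The sine is thus below $r$ with probability at most $r^{d-1}$. So $\mathbb P(I_t=0)\le M_Nr^{d-1}\le e^{-d}$. By Markov's inequality, $\sum I_t\ge m/2$ with probability at least $1-2e^{-d}$.

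Condition on $u$ and the past, and suppose $I_t=1$. An example makes the round hard if $z\le r/2$, $\|g\|\le4\sqrt d$ and $\langle g,w_{t-1}^\perp\rangle\le-\|w_{t-1}^\perp\|$. This has probability at least $\frac r4(0.158-\frac1{16})\ge r/50$. The indicator $X_t$ of a hard round therefore has conditional mean at least $qI_t$, where $q=nr/100$. Consequently $\exp\big(\sum(qI_t/2-X_t)\big)$ is a supermartingale, and
$$\mathbb P\Big(\sum I_t\ge m/2,\ \sum X_t<qm/8\Big)\le e^{-qm/8}.\qquad∎$$

*Proof of Theorem 1(a).* Fix $t\ge t_0$ and $\rho=d/(nt)$. Apply Lemma 2 at $t$, and Lemma 3 to rounds $t+1,\dots,2t$ with $N=2nt$, so that $r=\rho/200$. Both conclusions hold with probability $1-Ce^{-cd}$. In that case we call this epoch *successful*, and it contains at least $cd$ hard rounds.

In a successful epoch, every update $v$ from a current model $w$ has $v^\circ\ge0$. In a hard round the new model has positive margin on $a$, so
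$$\tfrac r2w^\circ\le\tfrac r2\|w\|\le\langle a,v\rangle\le\big(\tfrac r2+16B\rho\sqrt d\big)v^\circ.$$
Thus $v^\circ\ge cw^\circ/\sqrt d$, and the epoch multiplies $w^\circ$ by at least $(1+c/\sqrt d)^{cd}\ge e^{c'\sqrt d}$.

Now take the $\lfloor\log_2(T/t_0)\rfloor$ epochs with $t=t_0,2t_0,4t_0,\dots$. By Markov's inequality, with probability $1-Ce^{-cd}$ the first epoch and at least half of all epochs are successful. Lemma 2 at $t_0$ then gives $w_{t_0}^\circ\ge1$ and shows that $w^\circ$ never decreases afterwards. For $T\ge2t_0$ we conclude that $\log\|w_T\|\ge\log w_T^\circ\ge c\sqrt d\log(T/d)$. ∎

### A.3 Proof of Theorem 1(b)

Let $w$ and $\mathcal C$ be the state after $N$ examples, and put $\rho=\rho_N$. Let $v$ be the step caused by the next margin vector $a=zu+g$. We will show that
$$\mathbb E\Delta_N\le C\rho/\sqrt d,\qquad\text{where }\Delta_N=\log\Big(1+\frac{\|v\|}{\Lambda+\|w\|}\Big).\tag{6}$$
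This suffices, because $\log(\Lambda+\max_t\|w_t\|)\le\log\Lambda+\sum_{N<nT}\Delta_N$, and both $\log\Lambda$ and $\sum_{N<nT}\rho_N/\sqrt d$ are at most $C\sqrt d\log(2+nT/d)$.

**Step 1: the cone has small radius.** Sort the $N$ examples by increasing $z$. Let $J^*$ be the least $J\le N$ such that $\min_{j\le J}\langle g_j,h\rangle\le-\|h\|$ for all $h\perp u$. Put $\beta=\min\{z_{J^*},1\}$, with $\beta=1$ if no such $J$ exists. If $\beta<1$, the argument for (5) gives
$$\Lambda+\|w^\perp\|\le\beta w^\circ,\qquad\|h^\perp\|\le\beta h^\circ\quad\text{for all }h\in\mathcal C.\tag{7}$$
For $N\ge1$ and integers $J\ge Ad$, we have $\mathbb P(\beta>4J/N)\le2e^{-cJ}$. This is trivial if $4J\ge N$. Otherwise (F2) bounds $\mathbb P(J^*>J)$, and Chernoff's bound applies to the number of $z_j\le4J/N$, whose mean is at least $2J$. Hence, for all $N\ge0$,
$$\mathbb E\beta^2\le C\rho^2,\qquad\mathbb P(\beta>4A\rho)\le2e^{-cd}.\tag{8}$$

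**Step 2: the cone has large width.** Let $V$ be the projection of $\mathcal C\cap\mathbb B^d$ onto $u^\perp$, and put $H=\max_{h\in V}\langle g,h\rangle$. Let $\nu$ be the fraction of $\mathbb B^d$ occupied by $\mathcal C$. Given the unlabeled inputs, $\mathcal C$ is the cell containing the uniform vector $u$. So $\nu\ge e^{-d}/M_N$ with probability at least $1-e^{-d}$.

We have $\operatorname{vol}(\mathcal C\cap\mathbb B^d)\le2\operatorname{vol}V$ and $\operatorname{vol}\mathbb B^d\ge\frac2d\operatorname{vol}\mathbb B^{d-1}$, so $\operatorname{vol}V/\operatorname{vol}\mathbb B^{d-1}\ge\nu/d$. On the event above, (F4) gives $\mathbb E_gH\ge2c_0\rho\sqrt d$ for an absolute $c_0>0$. By (7), $H$ is $\beta$-Lipschitz in $g$. Combining (F1) and (8) gives
$$\mathbb P\big(H<c_0\rho\sqrt d\big)\le Ce^{-cd}.\tag{9}$$

**Step 3: the step is short.** Since $u\in\mathcal C$, (3) gives $\|p\|\ge\max\{z,H-z\}\ge\max\{z,H/2\}$. Write $\langle g,w^\perp\rangle=Z\|w^\perp\|$, where $Z$ is standard normal given $u$ and the past. Put $Y=\beta(1+|Z|)$, so that $\mathbb EY^2\le C\rho^2$. Note that $z$ is independent of $(Y,H,\beta)$.

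If $\beta<1$, then (7) gives $\Lambda-\langle a,w\rangle\le w^\circ(Y-z)$. Hence
$$\mathbb E_z\Delta_N\le\int_0^Y\log\Big(1+\frac Y{\max\{z,H/2\}}\Big)dz\le2\min\{Y^2/H,\ Y\}.$$
If $\beta=1$, then $Y\ge1$ and $\Lambda-\langle a,w\rangle\le(\Lambda+\|w\|)(Y+z)$. Hence
$$\mathbb E_z\Delta_N\le\min\{2(Y+1)/H,\ \mathbb E_z\log(2+Y/z)\}\le C\min\{Y^2/H,\ Y\}.$$
We use the first term of the minimum when $H\ge c_0\rho\sqrt d$, and the second otherwise. Cauchy–Schwarz and (9) give
$$\mathbb E\Delta_N\le\frac{C\,\mathbb EY^2}{\rho\sqrt d}+C(\mathbb EY^2)^{1/2}e^{-cd}\le\frac{C\rho}{\sqrt d},$$
which is (6). ∎

### A.4 Proof of Theorem 2

(a) Let $w_t$ be the minimum-norm solution of $\langle a_s,w\rangle=1$ for $s\le t$. Every old loss stays equal to $\lambda$, so this learner is safe. Label signs do not affect singular values. By (F1), the matrix with rows $a_1,\dots,a_T$ therefore has $\sigma_{\min}\ge\eta\sqrt d/4$ with probability at least $1-e^{-\eta^2d/32}$. Then $\|w_t\|\le\|w_T\|\le\sqrt T/\sigma_{\min}\le4/\eta$.

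(b) We may assume that $d$ is large in terms of $\eta$. Let $N=\lceil(1+\eta/2)d\rceil$, and let $X$ have the first $N$ inputs as rows. With probability $1-Ce^{-cd}$,
$$\sigma_{\max}(X)\le3\sqrt N,\qquad\|Xv\|_1\ge\tfrac12\varepsilon N\|v\|\quad\text{for all }v,\tag{10}$$
where $\varepsilon>0$ depends only on $\eta$. The first bound is (F1). The second is a form of Kashin's theorem [21], whose short proof we recall. For a fixed unit $v$, the volume of the $\ell_1$-ball gives
$$\mathbb P(\|Xv\|_1\le\varepsilon N)\le(2\pi)^{-N/2}(2\varepsilon N)^N/N!\le(3\varepsilon)^N.$$
An $\varepsilon/6$-net of the sphere has at most $(13/\varepsilon)^d$ points, so the union bound is at most $e^{-d}$ for small $\varepsilon$. The first bound makes $v\mapsto\|Xv\|_1$ a $3N$-Lipschitz function, which extends the estimate from the net to the sphere.

Put $\Phi(w)=\frac1N\sum_{s\le N}\langle a_s,w\rangle$. Then $1\le\Phi(w_t)\le3\|w_t\|$ for $t\ge N$. If an update $v$ lowers no old margin by more than $\xi$, then (10) gives
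$$\Phi(v)\ge\|Xv\|_1/N-2\xi\ge\varepsilon\|v\|/2-2\xi.$$
By Lemma 3 with $r=1/200$, at least $c\eta d$ of the rounds $N+1,\dots,\lceil(1+\eta)d\rceil$ are hard, with probability $1-Ce^{-c\eta d}$. In a hard round $\|a\|\le5\sqrt d$, so $\|v\|\ge r\|w\|/(10\sqrt d)\ge r\Phi(w)/(30\sqrt d)$.

Thus each of these at most $d$ rounds multiplies $\Phi$ by at least $1-2\xi$, and each hard round multiplies it by at least $1+c\varepsilon/\sqrt d-2\xi$. If $\xi$ is a sufficiently small multiple of $\varepsilon\eta/\sqrt d$, the product is at least $e^{c\varepsilon\eta\sqrt d}$. For $n=1$, safe learners have $\xi=0$. ∎

### A.5 Proof of Theorem 3

Let $w^*$ pass all tasks, with $\|w^*\|\le R$. For the upper bound we apply Lemma 1 to two different sequences $\bar w_t$.

**Upper bound in terms of $T$.** Let $\mathcal Z_t$ be the closed convex set of models that pass tasks $1,\dots,t$. Start from $y_0=0$. Keep $y_t=y_{t-1}$ if $2y_{t-1}\in\mathcal Z_t$, and otherwise let $y_t$ be the projection of $y_{t-1}$ onto $\mathcal Z_t$. Put $\bar w_t=2y_t$ and $\delta_t=\|y_t-y_{t-1}\|$.

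The projection inequality $\|y_t-w^*\|^2\le\|y_{t-1}-w^*\|^2-\delta_t^2$ gives $\sum\delta_t^2\le R^2$ and $\|y_t\|\le2R$. Whenever a projection is made, $\delta_t>1/2$. Otherwise we would have $\langle a,2y_{t-1}\rangle\ge2\langle a,y_t\rangle-1\ge\langle a,y_t\rangle$ for every margin vector seen, so that $2y_{t-1}\in\mathcal Z_t$. The ratio in Lemma 1 is therefore at most $1+\delta_t\le(1+\delta_t^2)^2$. By the AM–GM inequality,
$$\|w_t\|\le4R\,(1+R^2/T)^{2T}.\tag{11}$$

**Upper bound in terms of $d$.** Start from $\mu_0=N(0,\sigma^2I)$ with $\sigma^2=1+25R^2/d$. In round $t$, as long as some $s\le t$ has $\mu(L_s>\lambda)>1/6$, multiply the current density by $e^{-4L_s}$ and normalize. This preserves log-concavity. Since $4\lambda>1$, each normalizing constant is at most $1-(1-e^{-1})/6<e^{-1/10}$.

Suppose $M$ updates have been made in total, and the product of their normalizing constants is $e^{-E}$. Then $M\le10E$. For $Q=N(5w^*,I)$, (1) gives
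$$4\,\mathbb E_QL_s\le4e^{1/2}\sum_{a\in\mathcal A_s}e^{-5\langle a,w^*\rangle}\le4e^{-9/2}<\frac1{20}.$$
The Gibbs variational inequality now gives $E\le\mathrm{KL}(Q\|\mu_0)+M/20\le\frac d2\log\sigma^2+E/2$. Hence $E\le d\log\sigma^2$, and every round terminates.

Let $\mu_t$ be the measure at the end of round $t$, and let $\bar w_t$ be its mean. Each closed convex set $\{L_s\le\lambda\}$ with $s\le t$ has mass at least $5/6>1-1/e$. By (F5), it contains $\bar w_t$.

Consider a round with at least one update, and let $\pi_t$ be the product of its normalizing constants. Then $\mu_{t-1}\ge\pi_t\mu_t$ as measures. Fix an old margin vector $a$, and put $\alpha=\langle a,\bar w_{t-1}\rangle$ and $\alpha'=\langle a,\bar w_t\rangle$. By (F5),
$$\mu_{t-1}\big(0\le\langle a,\cdot\rangle\le\alpha'\big)\ge\pi_t\,(1/e-1/6)\ge\pi_t/5.$$
Let $f$ be the density of $\langle a,\cdot\rangle$ under $\mu_{t-1}$. For $y\le\alpha/2$, log-concavity and (F5) give $f\ge f(y)/e$ on $[y,\alpha]$, so $f(y)\le2e/\alpha$. Thus either $\alpha'>\alpha/2$ or $\pi_t/5\le2e\alpha'/\alpha$. In both cases $\alpha/\alpha'\le10e/\pi_t$.

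It follows that $\log\gamma_T\le M\log(10e)+E\le35E$. Since $\mu_t\le e^E\mu_0$, every unit linear functional has mean at most $e^E\sigma$ under $\mu_t$, so $\|\bar w_t\|\le e^E\sigma$. Therefore
$$\|w_t\|\le(1+25R^2/d)^{37d}.\tag{12}$$
Use (11) when $T\le d$ and (12) otherwise. Since $1+R^2\le(1+R^2/k)^k$, the upper bound follows.

**Lower bound.** Put $j=\min\{d-1,\lfloor T/3\rfloor,\lfloor R^2/128\rfloor\}\ge1$ and $\eta=\sqrt{32j}/R\le1/2$. Let $e_0,\dots,e_j$ be orthonormal. Each task has one margin vector. First present the $2j$ vectors $(e_0\pm e_i)/2$. Then, for $i=1,\dots,j$, present
$$\big(\epsilon_ie_i-(1-\eta)e_0\big)/2,$$
where the $\epsilon_i$ are independent uniform signs. Fill any remaining rounds with repetitions. The model $\frac4\eta\big(e_0+(1-\frac\eta2)\sum_i\epsilon_ie_i\big)$ has all margins at least $1$, and its norm is at most $4\sqrt{2j}/\eta=R$.

After round $2j$, the coordinate $\alpha=\langle e_0,w\rangle$ is a sum of two protected margins. So it is at least $2$ and never decreases. Let $w$ and $w'$ be the models before and after the task involving $\epsilon_i$. With probability at least $1/2$, we have $\epsilon_i\langle e_i,w\rangle\le0$. In that case, retaining $(e_0-\epsilon_ie_i)/2$ and passing the new task give
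$$\alpha\le\alpha'-\epsilon_i\langle e_i,w'\rangle\le\eta\alpha'.$$
Hence $\mathbb E\log\|w_T\|\ge\frac j2\log\frac1\eta\ge cF(j)$, where $F(x)=x\log(1+R^2/x)$. The function $F$ is increasing and concave, with $F(0+)=0$ and $F\le R^2$. Since $j\ge k/5$ or $j\ge R^2/256$, we get $F(j)\ge cF(k)$. Some fixed choice of signs attains at least the average. ∎

### A.6 Proof of Theorem 4

The construction imitates the preceding lower bound. Guard classes force the head to act almost as a multiple of the identity. Sensor classes lock in that multiple, and each probe class forces it nearly to double.

**Geometry.** Put $\omega=2\pi/K$, $\kappa=2\sin(\omega/2)$, $\sigma=\omega/20$, $\eta=\sigma/(100\log K)$ and $J=K/8-1$. Labels are taken modulo $K$. Let $\mathbf e_j$, $\mathbf n_j$ and $\mathbf t_j$ be the unit vectors in $\mathbb R^2$ at angles $j\omega$, $j\omega+\pi/2$ and $(j+\frac12)\omega$. Then $\mathbf t_j-\mathbf t_{j-1}=\kappa\mathbf n_j$.

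An image is $x=(y,f,1)\in\mathbb R^2\times\mathbb R^J\times\mathbb R$. Its logits are $\langle q,\mathbf t_j\rangle$, where
$$q=W^\top x=Gy+h_0+\sum_{i=1}^Jf_ih_i,\qquad G\in\mathbb R^{2\times2},\ h_i\in\mathbb R^2.$$
We use the following observation.

$(*)$ If $\alpha>0$ and $\|q-\alpha\mathbf e_j\|\le5\sigma\alpha$, then the angle between $q$ and $\mathbf e_j$ is less than $\omega/2$. The two largest logits are then those of $j$ and $j-1$. A correctly classified image therefore has smallest margin $\kappa|\langle\mathbf n_j,q\rangle|$.

**Tasks.** Let $\mathbf 1_i$ be the $i$-th basis vector of $\mathbb R^J$, and put $j_i=K/4+2i$. Each task consists of all listed images with one label. The guards are presented first, then the sensors, then the probes.

- *Guards.* For $j\in\{0,K/8,K/4\}+\{0,K/2\}$ and $f=0$, take $y=\mathbf e_j+\eta\mathbf n_j$ with label $j$, and $y=\mathbf e_j-\eta\mathbf n_j$ with label $j-1$. For $j\in\{0,K/4\}$ and $i\le J$, also take $y=\mathbf e_j+2\sigma\mathbf n_j$ and $f=\pm\mathbf 1_i$, with label $j$.
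- *Sensors.* For $i\le J$ and $j\in\{j_i,j_i+K/2\}$, take $y=\mathbf e_j+\sigma\mathbf n_j$ and $f=\mathbf 1_i$, with label $j$.
- *Probes.* For $i=1,\dots,J$, take $y=\mathbf e_{j_i}+\frac34\sigma\mathbf n_{j_i}$ and $f=-\epsilon_i\mathbf 1_i$, with label $j_i-1$. The sign $\epsilon_i$ is chosen so that $\epsilon_i\langle\mathbf n_{j_i},h_i\rangle\le0$ for the model released just before.

Every sensor and every probe is alone in its class, and no class has more than $K$ images.

**The benchmark.** Take $G=I$, $h_0=0$ and $h_i=\frac78\epsilon_i\sigma\mathbf n_{j_i}$. This head has norm at most $2$. Every $q$ lies within $3\sigma$ of its $\mathbf e_j$, on the correct side, with $|\langle\mathbf n_j,q\rangle|\ge\eta$. By $(*)$, all margins are at least $\kappa\eta$. Scaling by $\log(4K^2)/(\kappa\eta)$ makes every $\psi_t$ at most $1/4$. Hence $R_T\le CK^2\log^2K$.

**Effect of the guards.** Let $W$ pass the guards, and put $\alpha=\operatorname{tr}G/2$. For $j\in\{0,K/8,K/4\}$, the four guards with $f=0$ at $j$ and $j+K/2$ give
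$$|\langle\mathbf n_j,G\mathbf e_j\rangle|+|\langle\mathbf n_j,h_0\rangle|+1/\kappa\le\eta\langle\mathbf n_j,G\mathbf n_j\rangle.$$
Adding the cases $j=0$ and $j=K/4$ yields $|G_{12}|+|G_{21}|+\|h_0\|_1+2/\kappa\le2\eta\alpha$. In particular,
$$S:=\kappa\sigma\alpha\ge100\log K.$$
The case $j=K/8$ then yields $|G_{11}-G_{22}|\le6\eta\alpha$. So for $\|y\|\le2$,
$$\|Gy+h_0-\alpha y\|\le10\eta\alpha\le\sigma\alpha/10.\tag{13}$$
The remaining guards give $|\langle\mathbf n_j,h_i\rangle|\le2.1\sigma\alpha$ for $j=0$ and $j=K/4$. Hence $\|h_i\|\le3\sigma\alpha$, and $(*)$ applies to every sensor. If $W$ also passes the sensors, then the smallest margins of the two sensors with index $i$ are within $S/10$ of $S\pm\kappa\langle\mathbf n_{j_i},h_i\rangle$.

**Effect of a probe.** Use primes for the model released after probe $i$, and consider the sensor with sign $-\epsilon_i$ in the last expression. Before the probe, its smallest margin is $m\ge0.9S$. By (13), passing the probe requires $\epsilon_i\langle\mathbf n_{j_i},h_i'\rangle\ge0.65\sigma\alpha'$. So afterwards its smallest margin is $m'\le0.45S'$.

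This sensor has loss $\log(1+\psi)$ with $e^{-m}\le\psi\le Ke^{-m}$. Retention therefore forces $m'\ge m-\log K\ge0.89S$, and so $S'\ge1.9S$. After $J$ probes, $\|W_T\|\ge\alpha\ge S\ge1.9^J$. ∎

### A.7 Proof of Theorem 5

Consider the convex program
$$\min_{\theta\in[0,1],\ b}\ \theta\qquad\text{s.t.}\qquad L_k(\theta s+b)\le\lambda\ \ (k\le t),\qquad\sum_{k\le t}b_k=0,\qquad b_j=0\ \ (j>t).$$
The point $(1,0)$ is feasible. At any feasible point, an example $x$ of class $k\le t$ has positive margins, so
$$b_j-b_k\le|s_k(x)-s_j(x)|\qquad\text{for all }j.\tag{14}$$
The feasible set is therefore compact, and a minimizer exists. It has $\theta>0$, since otherwise the class $k\le t$ with the smallest bias would have no positive margin.

Suppose $L_k<\lambda$ at the minimizer for some $k\le t$. If $t\ge2$, lower $b_k$ by $(t-1)\delta$ and raise each of the other first $t$ biases by $\delta$. For small $\delta>0$, the constraint of class $k$ remains strict. For every other protected class, no margin decreases and the margins against $k$ increase. Thus all loss constraints become strict, which is already the case if $t=1$. We can then decrease $\theta$, a contradiction. Hence $L_k=\lambda$ for all $k\le t$.

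For the second claim, in round $t$ apply the first claim to a minimum-norm shared head $\bar W_t$ that passes tasks $1,\dots,t$. Release $W_t=\theta\bar W_t$ together with the rank-one heads that add $b$. Every protected loss equals $\lambda$ in every round, so (2) holds with equality, and $\|W_t\|\le R_t$. Finally, the right side of (14) is at most $4R_t$ and the biases sum to zero. Hence $\|U_jV_j^\top\|=|b_j|\le4R_t$. ∎
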